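\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}_q}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Kmin}{K_{\min}}

\begin{document}

\title{Secure Index Coding: An Elementary Proof of the Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the broadcast of $m$ independent, uniform messages to receivers
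that each know some messages and want at least one other. An eavesdropper
may know any $t<m$ of the messages. Ong, Vellambi, Yeoh, Kliewer, and Yuan
showed that a weakly-secure index code exists over some finite field if and
only if every receiver knows more than $t$ messages, and that a
deterministic linear code then suffices. We give a short, self-contained
proof of this theorem, with the same codelength, using any finite field with
at least $m$ elements. The sender broadcasts the message vector modulo
low-degree polynomials. Decoding follows from counting roots, and security
from writing down one polynomial. No result from coding theory is used.
\end{abstract}

\section{Introduction}

In index coding~\cite{birkkol}, one noiseless broadcast must serve several
receivers, each of which already holds some of the sender's messages. In
\textit{weakly-secure} index coding, the broadcast also reaches an
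eavesdropper who holds some messages, and who must learn nothing about any
one of the others. Ong, Vellambi, Yeoh, Kliewer, and
Yuan~\cite[Theorem~1]{ong} determined when this is possible if the
eavesdropper may hold any $t$ of the $m$ messages, where $t<m$. Suppose that
the messages are independent and uniform, and that each receiver wants a
message it lacks. Then a secure code exists over some finite field exactly
when each receiver holds more than $t$ messages. This paper gives a simpler
proof of their theorem.

\subsection{Contributions of this paper and related work}

We present the proof and one complementary observation.

\subsubsection{An elementary existence proof}
The construction in~\cite{ong} starts from the existence of
maximum-distance-separable (MDS) codes. Decoding is deduced from linear
independence within the encoding matrix. Security is deduced from the
minimum distance of its column space, through a theorem of Dau, Skachek, and
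Chee~\cite[Theorem~4.9]{dau}. That theorem rests on a duality argument and
on a count of the solutions of linear systems~\cite[Lemmas~4.2
and~4.3]{dau}. An entropy lemma~\cite[Lemma~1]{ong} then handles
eavesdroppers holding fewer messages. Later work treats capacity regions and
converse bounds~\cite{liu18,liu21}; we know of no other published proof of
the theorem.

We specify the encoder by its \textit{kernel}, which consists of the
polynomials of degree less than $k$, where $k$ is the least number of
messages held by a receiver. Both requirements then reduce to one fact: a
nonzero polynomial of degree less than $k$ cannot have $k$ roots (decoding),
but any smaller set can be its exact set of roots (security). The proof
needs no lemma, and it makes no use of minimum distance, duality, or
determinants. It works over every finite field with at least $m$ elements,
and it covers all $t<k$ at once.

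The simplification lies in the analysis, and its ingredients are classical.
Our codeword is a syndrome of a Reed--Solomon code~\cite{reedsolomon}, so
our code is among those allowed in~\cite{ong}. The short converse is also
that of~\cite{ong}. Obtaining a threshold from polynomials is Shamir's
idea~\cite{shamir}. Adding a vector that changes a secret but not the
adversary's view is a standard privacy argument in linear secret
sharing~\cite{karchmerwigderson,cdn}.

Coset coding for secrecy appears in the work of Ozarow and
Wyner~\cite{ozarowwyner}, and Oliveira et al.~\cite{oliveira} used
Vandermonde matrices to protect individual symbols. Closest to our argument
is that of Calmon et al.~\cite[Proposition~6]{calmon}, who showed that the
syndrome of a $k$-dimensional MDS code hides any $k$ symbols of a uniform
source. Their result could replace that of Dau et al.\ in~\cite{ong}. That
route still takes an MDS code as given, counts its projections, passes to
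cosets, and must then condition on the eavesdropper's messages. Here, one
explicit polynomial replaces these steps.

\subsubsection{What a construction must contain}
We observe that, on one family of instances, every secure code contains a
(possibly non-linear) MDS code, even if the encoder is non-linear or random.
Every proof of the theorem must therefore yield such codes, at least
implicitly. This is an index-coding form of the known link between threshold
secret sharing and MDS codes~\cite{karnin,blakley}. It is not used in the
existence proof.

\section{Problem Definition and Notation}

Let $m,n\geq 1$ and $[m]\triangleq\{1,\dotsc,m\}$. The message vector
$\bX=[X_1\dotsm X_m]$ is uniformly distributed on $\F^m$, where $\F$ is the
field with $q$ elements. We write $\bX_{\cS}$ for its subvector indexed by
$\cS\subseteq[m]$. Receiver $i\in[n]$ knows $\bX_{\cK_i}$ and wants
$\bX_{\cW_i}$. As in~\cite{ong}, we assume throughout that
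$\cW_i\setminus\cK_i\neq\emptyset$ for every $i$. Hence,
\begin{equation*}
\Kmin\triangleq\min_{i\in[n]}|\cK_i|\leq m-1.
\end{equation*}
The eavesdropper observes the codeword and $\bX_{\cA}$, for one member $\cA$
of a given family $\mathfrak{A}$ of subsets of $[m]$. The tuple
$((\cK_i,\cW_i)_{i=1}^n,\mathfrak{A})$ is called an \textit{instance}.

\begin{definition}[Weakly-secure index code]\label{def:code}
An index code of length $\ell$ over $\F$ is given by a codeword
$\bC=f(\bX,Y)\in\F^\ell$, where $Y$ is a finite-valued random key available
to the sender alone. It must satisfy
\begin{itemize}[leftmargin=*]
\item \underline{decodability:} for each $i\in[n]$, $\bX_{\cW_i}$ is a
function of $(\bC,\bX_{\cK_i})$.
\end{itemize}
The code is called \textit{secure} if it also satisfies
\begin{itemize}[leftmargin=*]
\item \underline{weak security:} $H(X_j|\bC,\bX_{\cA})=H(X_j)$ whenever
$\cA\in\mathfrak{A}$ and $j\in[m]\setminus\cA$.
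\end{itemize}
The code is \textit{deterministic} if $\bC=f(\bX)$, and
\textit{deterministic linear} if, in addition, $f$ is $\F$-linear.
\end{definition}

\begin{definition}[Access level]
For $0\leq t<m$, the eavesdropper has \textit{$t$-level access} if
$\mathfrak{A}$ consists of all $t$-element subsets of $[m]$.
\end{definition}

Following~\cite{ong}, secure index codes are said to \textit{exist} for an
instance if there is one for at least one $q$.

\section{Existence of Secure Index Codes}

\subsection{The existence condition and its proof}

The following is~\cite[Theorem~1]{ong}, with the field size and the
codelength made explicit.

\begin{theorem}\label{thm:main}
For an instance whose eavesdropper has $t$-level access, $0\leq t<m$, secure
index codes exist if and only if $t<\Kmin$. In that case, there is a
deterministic linear secure index code of length $m-\Kmin$ over every $\F$
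with $q\geq m$.
\end{theorem}

\begin{IEEEproof}
Put $k=\Kmin$. For the converse, let $t\geq k$. Take a receiver $i$ with
$|\cK_i|=k$ and an index $j\in\cW_i\setminus\cK_i$. Enlarge $\cK_i$ to a
$t$-element set $\cA$ that avoids $j$, which is possible as $t<m$. Whatever
the field and the code, an eavesdropper holding $\bX_{\cA}$ can run the
decoder of receiver $i$ and obtain $X_j$. So no code is secure.

For the forward part, let $t<k$, and fix distinct $a_1,\dotsc,a_m\in\F$. For
a polynomial $p\in\F[z]$, write $\bar p\triangleq[p(a_1)\dotsm p(a_m)]$. The
sender broadcasts $\bX$ modulo the subspace
\begin{equation}\label{eq:kernel}
\cV\triangleq\{\bar p:\deg p<k\},
\end{equation}
where the zero polynomial is included. That is, $\bC=f(\bX)$, where
$f:\F^m\to\F^m/\cV\cong\F^{\,m-\dim\cV}$ is the quotient map. This encoder
is deterministic and linear.

(Decoding) Two message vectors with the same codeword differ by some
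$\bar p$ with $\deg p<k$. If they also agree on $\cK_i$, then $p$ has at
least $k$ roots, and so $p=0$. Thus $(\bC,\bX_{\cK_i})$ determines $\bX$.
The same root count shows that $\bar p=\boldsymbol{0}$ forces $p=0$. Hence
$\dim\cV=k$, and the codelength is $m-k$.

(Security) Let $|\cA|<k$ and $j\in[m]\setminus\cA$. The polynomial
\begin{equation}\label{eq:shift}
p(z)=\prod_{r\in\cA}\frac{z-a_r}{a_j-a_r}
\end{equation}
has degree less than $k$ (an empty product is $1$). So, for each
$\lambda\in\F$, the bijection $\bx\mapsto\bx+\lambda\bar p$ preserves
$f(\bx)$ and $\bx_{\cA}$, and adds $\lambda$ to $x_j$. Among the message
vectors consistent with any given value of $(\bC,\bX_{\cA})$, all values of
$x_j$ therefore occur equally often. As $\bX$ is uniform,
$H(X_j|\bC,\bX_{\cA})=\log q=H(X_j)$.
\end{IEEEproof}

Over a prime field, the encoder needs only subtractions.

\begin{example}
Let $q\geq m$ be prime, and take $a_i=i \bmod q$. Let $\Delta$ map
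$[x_1\dotsm x_s]$ to $[x_2-x_1\;\dotsm\;x_s-x_{s-1}]$. Then we may take
$f=\Delta^k$. Indeed, differencing lowers the degree of a polynomial, so the
kernel of $\Delta^k$ contains $\cV$. Each application of $\Delta$ is onto,
as partial sums show. So this kernel has dimension $k$ and equals $\cV$.

For $m=4$, $k=2$, and $q=5$, the codeword is
\begin{equation*}
\bC=[X_1-2X_2+X_3\quad X_2-2X_3+X_4].
\end{equation*}
It reveals $\bX$ up to an arithmetic progression, which any two messages
determine. An eavesdropper holding only $X_1$ cannot detect the addition of
$\lambda[0\;1\;2\;3]$ to $\bX$.
\end{example}

The security argument used only that $|\cA|<\Kmin$. It thus also gives the
extensions stated in~\cite[Corollaries~1.1 and~1.2, Remark~6]{ong}.

\begin{corollary}\label{cor:general}
If $|\cA|<\Kmin$ for all $\cA\in\mathfrak{A}$, then there is a deterministic
linear secure index code of length $m-\Kmin$ over every $\F$ with $q\geq m$.
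\end{corollary}

\begin{IEEEproof}
The forward part above applies unchanged.
\end{IEEEproof}

An index code is \textit{$b$-block secure}~\cite{dau} if
$H(\bX_{\cB}|\bC,\bX_{\cA})=H(\bX_{\cB})$ for every $\cA\in\mathfrak{A}$ and
every $b$-element set $\cB\subseteq[m]\setminus\cA$.

\begin{corollary}\label{cor:block}
Let the eavesdropper have $t$-level access, and let $1\leq b\leq m-t$. A
$b$-block secure index code exists over some finite field if and only if
$t+b\leq\Kmin$.
\end{corollary}

\begin{IEEEproof}
Suppose that $t+b>\Kmin$. Take $i$ with $|\cK_i|=\Kmin$, and take
$j\in\cW_i\setminus\cK_i$. Enlarge $\cK_i\cup\{j\}$ to a set of size $t+b$,
and split this set into $\cA$ and $\cB$ with $|\cA|=t$ and $j\in\cB$. Then
$X_j$ is a function of $(\bC,\bX_{\cA},\bX_{\cB\setminus\{j\}})$, so
$H(\bX_{\cB}|\bC,\bX_{\cA})\leq(b-1)\log q<H(\bX_{\cB})$.

If $t+b\leq\Kmin$, use the code of Theorem~\ref{thm:main}, and expand
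$H(\bX_{\cB}|\bC,\bX_{\cA})$ by the chain rule. Each of the $b$ terms is the
entropy of one message given $\bC$ and fewer than $\Kmin$ other messages, so
each equals $\log q$.
\end{IEEEproof}

\subsection{Optimality of the construction}

In our construction, the message vectors that share a codeword form a coset
of $\cV$. For some instances, every secure code has a similar structure.
Call $\cT\subseteq\F^m$ an \textit{$(m,k)$ MDS code}, linear or not, if
$\bx\mapsto\bx_{\cS}$ is a bijection from $\cT$ to $\F^k$ for every
$k$-element set $\cS\subseteq[m]$.

\begin{proposition}\label{prop:mds}
Let $1\leq k<m$. Suppose that, for each $k$-element set $\cS\subseteq[m]$,
some receiver knows exactly $\bX_{\cS}$ and wants all other messages, and
that the eavesdropper has $(k-1)$-level access. For any secure index code of
length $\ell$ over $\F$, and any codeword $\bc$ of positive probability,
\begin{equation*}
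\cT_{\bc}\triangleq\{\bx:\Pr(\bX=\bx,\,\bC=\bc)>0\}
\end{equation*}
is an $(m,k)$ MDS code. Moreover, $\ell\geq m-k$.
\end{proposition}

\begin{IEEEproof}
Fix $\cS$ with $|\cS|=k$. The receiver that knows $\bX_{\cS}$ recovers
$\bX$, so $\bx\mapsto\bx_{\cS}$ is injective on $\cT_{\bc}$. Now let
$\bx\in\cT_{\bc}$, $j\in\cS$, and $\cA=\cS\setminus\{j\}$. By security,
$X_j$ is uniform given $\bC=\bc$ and $\bX_{\cA}=\bx_{\cA}$. The image of
$\cT_{\bc}$ is therefore closed under changing any one coordinate to any
value. Being nonempty, it is all of $\F^k$.

Finally, at most $q^\ell$ sets $\cT_{\bc}$, each of size $q^k$, cover
$\F^m$. Hence $\ell\geq m-k$.
\end{IEEEproof}

\begin{remark}
The bound on $\ell$ is a case of~\cite[Proposition~3]{ong}. It shows that
the codelength in Theorem~\ref{thm:main} cannot be reduced in general.
\end{remark}

\begin{remark}
The forward part needs some condition on $q$. A binary $(4,2)$ MDS code
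would have four words, any two differing in at least three positions. The
Hamming balls of radius one around them would be disjoint, and would contain
$20>2^4$ words in total. So the instance in Proposition~\ref{prop:mds} with
$m=4$ and $k=2$ has no secure code for $q=2$. We do not claim that the
condition $q\geq m$ is the weakest possible.
\end{remark}

\end{document}
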